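# Normal Probabilities of Bounded Dimension Give Nearly Full D-Efficiency in Multivariate Probit Models with an Approximate Factor Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a probit model with $m$ equations consists of $m$-dimensional normal probabilities. We show that margins of bounded dimension retain almost all of its information, as measured by the determinant. We assume that the regressors are bounded and nondegenerate, the coefficients are bounded, and the unknown correlations are spread evenly over the equations (for example, all are unknown). We also assume that the eigenvalues of the correlation matrix are bounded away from zero, and that all but $r$ of them are bounded above. Then for every $\varepsilon>0$ there is an order $k$, independent of $m$, at which optimally weighted $k$-variate moment conditions have D-efficiency at least $1-\varepsilon$. For $r=0$, the same holds for the total asymptotic variance. The result cannot hold in every direction: in a one-factor model, every fixed order has efficiency $O(1/m)$ for a group effect. The proof gives no practical value of $k$.

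## 1. Introduction

Maximum-likelihood estimation of the multivariate probit model requires multivariate normal probabilities and their derivatives. Dolgikh and Potanin (2026) provide formulas and software for both. Their experiments show a sharp contrast. Bivariate and trivariate probabilities are fast and very accurate, whereas higher dimensions are handled by simulation and their gradients become expensive.

A long literature avoids this cost by using only low-dimensional margins. It includes limited-information estimators (Christoffersson, 1975; Muthén, 1978), moment estimators for panels (Avery, Hansen and Hotz, 1983), and composite likelihood (Lindsay, 1988; Varin, Reid and Firth, 2011). Maydeu-Olivares and Joe (2005) study the hierarchy of methods based on margins of order $k$, which reaches full information at $k=m$. Efficiency has been examined in particular models, for example by Cox and Reid (2004) and Zhao and Joe (2005). To our knowledge, there has been no general answer to the question of whether the order must grow with $m$ to keep the loss small.

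We show that it need not, when the loss is averaged over directions in the parameter space. The condition on the correlation matrix concerns only its eigenvalues. It allows dense dependence and a fixed number of pervasive factors, and it requires no sparsity, stationarity or Markov property. We also show that the averaging cannot be removed.

The main step is to prove that the multivariate inverse Mills ratios are, on average, close to polynomials of bounded degree in the observed outcomes. We borrow three ideas:

- the coupling analysis of the Langevin algorithm (Durmus and Moulines, 2019);
- moment bounds for polynomials in terms of expected derivatives (Adamczak and Wolff, 2015);
- polynomial approximation of iterative algorithms (Bayati, Lelarge and Montanari, 2015), which Montanari and Ren (2026) apply to Langevin dynamics in studying Ising free energies.

In our setting, the inputs may be strongly dependent. They must be centered conditionally on unobserved factors, and this centering must then be removed at a cost in degree that does not grow with $m$.

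Section 2 states the model and the results. Section 3 expresses the scores through inverse Mills ratios. Section 4 collects moment bounds, Section 5 constructs the polynomial approximation, and Section 6 proves the theorems.

## 2. Multivariate probit model

### 2.1. Parameters

Given regressors $z\in\mathbb R^d$, let
$$
X\sim \mathrm N(\mu,\Sigma),\qquad \mu_i=z^T\beta_i,\qquad Y_i=\operatorname{sign}(X_i),\quad i=1,\dots,m,
$$
where $\Sigma$ is a correlation matrix. We observe $(z,Y)$. The parameter $\theta$ consists of all $\beta_i$ and of the correlations $\Sigma_{ij}$ with $\{i,j\}$ in a set $\mathcal E$. Any other correlations are known. The dimension of $\theta$ is $p=md+|\mathcal E|$.

We write $|\cdot|$ for the Euclidean norm of a vector or array, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_q$ for the $L^q$ norm.

**Assumption 2.1.1.** For a constant $K\ge2$ and an integer $r\ge 0$:

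1. $d\le K$, $|z|\le K$, $|\beta_i|\le K$, and $\mathbb E zz^T\succeq I/K$.
2. All eigenvalues of $\Sigma$ are at least $1/K$, and at most $r$ of them exceed $K$.
3. Each index belongs to at most $Kp/m$ pairs of $\mathcal E$.

The last condition holds if all correlations are unknown, if none is, or if $\mathcal E$ is any regular graph.

### 2.2. Information of order $k$

Let $s$ be the score of one observation and $\mathcal I=\mathbb E ss^T$ the Fisher information. Let $\mathcal V_k$ be the space of square-integrable polynomials in $Y$ of degree at most $k$, with coefficients that may depend on $z$. Equivalently, its elements are sums of functions of $z$ and at most $k$ outcomes. With $\Pi_k$ the orthogonal projection onto $\mathcal V_k$, put
$$
\mathcal I_k=\mathbb E\,(\Pi_ks)(\Pi_ks)^T .
$$
These matrices increase with $k$ and equal $\mathcal I$ for $k\ge m$.

Consider an estimating function $g\in\mathcal V_k^p$ with $\mathbb E[g\mid z]=0$ and $\mathbb E gs^T$ nonsingular. Since $\mathbb E gs^T=\mathbb E g(\Pi_ks)^T$, the Cauchy–Schwarz inequality shows that $\mathcal I_k$ is nonsingular and
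$$
(\mathbb E gs^T)^{-1}(\mathbb E gg^T)(\mathbb E sg^T)^{-1}\succeq \mathcal I_k^{-1},\tag{1}
$$
with equality for $g=\Pi_ks$. Thus $\mathcal I_k^{-1}$ is the smallest sandwich covariance available at order $k$. In particular, it is a lower bound for every composite likelihood of that order. These covariances describe the usual limit of many independent observations at a given $m$.

The optimal function is explicit. Let $\mathbf Y$ list the products of between $1$ and $k$ distinct outcomes. If $\pi$ and $\Omega$ are its conditional mean and covariance given $z$, then
$$
\Pi_ks=(\partial\pi/\partial\theta^T)^T\,\Omega^{-1}(\mathbf Y-\pi).
$$
This requires $O(m^{2k})$ normal probabilities of dimension at most $2k$, and derivatives of those of dimension at most $k$.

### 2.3. Main results

**Theorem 2.3.1.** For every $K$, $r$ and $\varepsilon\in(0,1)$, there is $k=k(K,r,\varepsilon)$ such that the following hold for every $m$ and every model satisfying Assumption 2.1.1.

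(a) The D-efficiency satisfies
$$
\left(\frac{\det\mathcal I_k}{\det\mathcal I}\right)^{1/p}\ge1-\varepsilon .
$$

(b) The inequality $u^T\mathcal I_k^{-1}u\le(1+\varepsilon)\,u^T\mathcal I^{-1}u$ holds for all $u$ in a subspace of dimension at least $(1-\varepsilon)p$.

(c) If $r=0$, then $\operatorname{tr}\mathcal I_k^{-1}\le(1+\varepsilon)\operatorname{tr}\mathcal I^{-1}$. In this case, $(\mathcal I_k^{-1})_{aa}\le(1+\varepsilon)(\mathcal I^{-1})_{aa}$ also holds for all but at most $\varepsilon p$ parameters $a$.

Exceptional directions do occur, and they can be of direct interest.

**Theorem 2.3.2.** Let $z=1$, let $m\ge4$ be even, and let all correlations equal $1/2$. Let half of the means equal $0$ and the other half equal $\Delta/\sqrt2$, where $\Delta\ne0$. Put $u=\partial\theta/\partial\Delta$. Then
$$
u^T\mathcal I u\ge c(\Delta)\,m,\qquad u^T\mathcal I_ku\le C(k,\Delta),
$$
with positive constants independent of $m$.

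This random-effects model satisfies Assumption 2.1.1 with $r=1$, for example when all correlations are known or all are unknown.

## 3. Formulas for the derivatives

Throughout Sections 3–5, the value of $z$ is fixed. Put $\sigma^2=1/(2K)$, and let $\sigma^2LL^T$ be the positive part of $\Sigma-KI$. Then
$$
\Sigma=\sigma^2(LL^T+\Gamma+I),\qquad I\preceq\Gamma\preceq2K^2I .
$$
We take $L$ to have $r$ orthogonal columns. Zero columns are allowed, so we may suppose that $r\ge1$. The rows satisfy $|L_i|^2\le2K$. Hence
$$
X/\sigma=b+V+Z,\qquad b=\mu/\sigma+L\xi,
$$
with independent $\xi\sim\mathrm N(0,I_r)$, $V\sim\mathrm N(0,\Gamma)$ and $Z\sim\mathrm N(0,I_m)$.

Let $\lambda=\phi/\Phi$ be the inverse Mills ratio. We use the classical inequalities $0<\lambda(x)\le1+|x|$ and $-1<\lambda'(x)<0$ (Sampford, 1953). For a function $\chi$ and a vector $x\in\mathbb R^m$, define
$$
\Psi(\chi,x)_i=Y_i\,\chi(Y_ix_i),\qquad \psi=\Psi(\lambda,b+V).
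$$
Each $b_i+V_i$ is normal with bounded mean and variance. Therefore, $\|\psi_i\|_q\le C(K,q)$.

**Lemma 3.1.** Let $P(y)=\mathbb P(Y=y)$. For $i\ne j$,
$$
\frac{\partial\ln P(y)}{\partial\mu_i}=\frac{\mathbb E[\psi_i\mid Y=y]}{\sigma},\qquad
\frac{\partial\ln P(y)}{\partial\Sigma_{ij}}=\frac{\mathbb E[\psi_i\psi_j\mid Y=y]}{\sigma^2}.
$$

**Proof of Lemma 3.1.** Differentiate $P(y)=\mathbb E\prod_l\Phi\big(y_l(b_l+V_l)\big)$ in $\mu_i$, and then in $\mu_j$. For the second formula, use the identity $\partial P/\partial\Sigma_{ij}=\partial^2P/\partial\mu_i\partial\mu_j$ (Plackett, 1954; Dolgikh and Potanin, 2026, Section 5). $\square$

## 4. Bounds

From now on, *bounded* means bounded by a constant that depends only on $K$, $r$ and previously chosen accuracy parameters. Bounds on moments may also depend on the order of the moment. No constant depends on $m$, $z$, $\theta$ or $\xi$.

Let $\omega$ be the vector consisting of $Y$ followed by finitely many independent fair signs, which are independent of $(\xi,V,Z)$. Let $\omega^l$ be $\omega$ with its $l$-th sign reversed, and put
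$$
D_lF=F(\omega^l)-F(\omega).
$$
For a vector $U(\omega)$, let $DU$ be the matrix $(D_lU_i)_{i,l}$. Bounds on $\|DU\|$ are understood to hold at every $\omega$. For a random vector $U\in\mathbb R^m$, put
$$
\langle U\rangle_q=\Big(\frac1m\sum_i\mathbb E|U_i|^q\Big)^{1/q}.
$$

In Sections 4.1 and 4.2, all expectations are conditional on $\xi$.

### 4.1. Functions of the outcomes

We begin with a concentration inequality and a chain rule.

**Lemma 4.1.1.** For every function $F(\omega)$ and $q\ge2$,
$$
\|F-\mathbb EF\|_q\le C(K)\sqrt q\,\big\||DF|\big\|_q .
$$

**Proof of Lemma 4.1.1.** For independent signs with arbitrary probabilities, this inequality holds with a universal constant (Boucheron, Bousquet, Lugosi and Massart, 2005, Theorem 2). The signs are independent given $V$, so it bounds $F-G(V)$, where $G(V)=\mathbb E[F\mid V]$.

Differentiating the density of $Z$ gives $\nabla G=\mathbb E[(F-G)Z\mid V]$. Hence
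$$
|\nabla G|^2\le\operatorname{Var}(F\mid V)\le C\,\mathbb E\big[|DF|^2\mid V\big].
$$
It remains to apply Jensen's inequality and the Gaussian inequality $\|G-\mathbb EG\|_q\le C\sqrt{q\|\Gamma\|}\,\||\nabla G|\|_q$ (Pisier, 1986). $\square$

**Lemma 4.1.2.** Suppose that $\|Dx\|\le a$, and let $U=\Psi(\chi,x)$ with $\chi\in C^2$. Let $\Lambda_i>0$ bound $|\chi|$, $|\chi'|$ and $|\chi''|$ on $[-|x_i|-a,\,|x_i|+a]$. Then
$$
DU=\operatorname{diag}(\Lambda)J,\qquad \|J\|\le a+a^2+2 .
$$

**Proof of Lemma 4.1.2.** By Taylor's formula,
$$
\big|D_lU_i-\chi'(Y_ix_i)D_lx_i\big|\le\Lambda_i(D_lx_i)^2+2\Lambda_i\,\mathbb I(l=i).
$$
The last term accounts for the reversal of $Y_i$ itself. The matrix with entries $(D_lx_i)^2$ has row and column sums at most $a^2$. By the Schur test, any matrix whose entries it dominates in absolute value has norm at most $a^2$. Dividing row $i$ by $\Lambda_i$ proves the claim. $\square$

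### 4.2. Polynomials of random vectors

We need a moment bound that survives both dense linear maps and coordinatewise products.

Call a random vector $U$, of any length, *regular* if its coordinates have bounded means and
$$
\|f(U)\|_q\le C_{\nu,q}\sum_{j=0}^{\nu}\big|\mathbb E\nabla^jf(U)\big|\tag{2}
$$
for every $q\ge2$ and every polynomial $f$ of degree at most $\nu$. Here $\nabla^jf$ is the array of derivatives $\partial^\alpha f$, indexed by ordered $j$-tuples $\alpha$. Taking $f$ affine shows that all moments of the coordinates are bounded, and that $\|\operatorname{Cov}(U)\|$ is bounded.

**Lemma 4.2.1.**

(a) Suppose that $DU=\operatorname{diag}(\Lambda)J$, and that $\|J\|$, the means of the $U_i$, and all moments of the $\Lambda_i$ are bounded. Then $U$ is regular.

(b) Suppose that $U$ is regular, $B$ and $c$ are nonrandom, and both $\|B\|$ and the coordinates of $\mathbb E(BU+c)$ are bounded. Then $BU+c$ is regular.

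(c) Suppose that $U$ is regular and is divided into blocks of a fixed size. Let $U'$ be obtained by applying a fixed polynomial map to every block. Then $U'$ is regular.

In each case, the new constants depend only on $K$ and on the constants and maps in the hypotheses.

**Proof of Lemma 4.2.1.** Inequality (2) follows if, for every $\nu$ and $q$, there are $q'$ and $C$ such that
$$
\|f(U)-\mathbb Ef(U)\|_q^2\le C\sum_{1\le|\alpha|\le\nu}\|\partial^\alpha f(U)\|_{q'}^2,\tag{3}
$$
where $|\alpha|$ is the length of $\alpha$. To see this, use induction on $\nu$ and apply (2) to each $\partial^\alpha f$. In the resulting sum of squares, each expected derivative of $f$ appears at most $\nu$ times.

(a) Write $\Lambda_\alpha=\Lambda_{\alpha_1}\cdots\Lambda_{\alpha_j}$. Taylor's formula gives
$$
D_lf(U)=\sum_{j=1}^{\nu}\frac1{j!}\sum_{|\alpha|=j}\partial^\alpha f(U)\,\Lambda_\alpha\,J_{\alpha_1l}\cdots J_{\alpha_jl}.
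$$
As a vector indexed by $l$, the inner sum is the diagonal of the array obtained by applying $(J^T)^{\otimes j}$ to $(\Lambda_\alpha\partial^\alpha f)_\alpha$. Thus
$$
|Df(U)|^2\le C\sum_{1\le|\alpha|\le \nu}\big(\Lambda_\alpha\,\partial^\alpha f(U)\big)^2 .
$$
Lemma 4.1.1 and the Minkowski and Hölder inequalities give (3) with $q'=2q$.

(b) The expected $j$-th derivative of $x\mapsto f(Bx+c)$ at $U$ is $(B^T)^{\otimes j}\,\mathbb E\nabla^jf(BU+c)$. Apply (2).

(c) Write $f(U')=F(U)$, where $F$ has bounded degree. By (2), applied to $F-\mathbb EF(U)$,
$$
\|F(U)-\mathbb EF(U)\|_q^2\le C\sum_{|\gamma|\ge1}\big(\mathbb E\,\partial^\gamma F(U)\big)^2 .
$$
By the chain rule, $\partial^\gamma F(U)$ is a sum of boundedly many terms $\partial^\alpha f(U')\,Q$. In each term, $\alpha$ meets exactly the same blocks as $\gamma$, and $Q$ is a polynomial in these blocks with bounded degree and coefficients. Hence $\|Q\|_2$ is bounded, and each $\alpha$ arises from boundedly many $\gamma$. The Cauchy–Schwarz inequality gives (3) for $U'$ with $q'=2$. The means of $U'$ are bounded because the moments of $U$ are. $\square$

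### 4.3. Factors

Two further lemmas will remove the dependence of our construction on $\xi$. Expectations are now unconditional unless indicated.

**Lemma 4.3.1.** For every $\eta>0$ and all $m\ge m_0(K,r,\eta)$, there is a vector $\hat b(Y)$ with $\langle\hat b-b\rangle_2\le\eta$. Its coordinates are bounded polynomials of bounded degree, and $\|D\hat b\|$ is bounded.

**Proof of Lemma 4.3.1.** The statistic $T=L^TY/m$ lies in the cube $[-\sqrt{2K},\sqrt{2K}]^r$. Its conditional mean is
$$
t(\xi)=\frac1m\sum_iL_i^T\Big(2\Phi\big(b_i/\sqrt{1+\Gamma_{ii}}\big)-1\Big).
$$
Lemma 4.1.1 gives $\mathbb E|T-t(\xi)|^2\le C/m$.

Put $w_a=m^{-1}\sum_iL_{ia}^2\le2K$. The columns of $L$ are orthogonal, and $\Phi'$ is bounded below on bounded sets. Therefore, for $|\xi|,|\xi'|\le M$,
$$
\big(t(\xi)-t(\xi')\big)^T(\xi-\xi')\ge c(K,M)\sum_aw_a(\xi_a-\xi_a')^2 .
$$
Fix $\delta>0$. If $w_a\ge\delta^2$, this inequality shows that $\xi_a$ is a $1/2$-Hölder function of $t(\xi)$ on the ball, with a constant depending only on $K$, $M$ and $\delta$. Extend this function to the cube with the same Hölder constant and with values in $[-M,M]$. Let $R_a$ be a Bernstein polynomial that approximates the extension within $\delta$. Its degree and derivatives are bounded, and $|R_a|\le M$ on the cube. If $w_a<\delta^2$, put $R_a=0$.

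Set $\hat b=\mu/\sigma+LR(T)$. Then
$$
\langle\hat b-b\rangle_2^2=\sum_aw_a\,\mathbb E\big(R_a(T)-\xi_a\big)^2
\le C\delta^2+C\,\mathbb E\big[|\xi|^2;\,|\xi|>M\big]+\frac{C(M,\delta)}m .
$$
Choose $M$ large, $\delta$ small, and then $m_0$. The nonzero entries of $D\hat b$ lie in an $m\times m$ block and are $O(1/m)$, so its norm is bounded. $\square$

Let $\mathcal G$ be the event $\max_a|\xi_a|\le m^{1/(4r)}$. The probability of its complement decreases faster than any power of $m$.

**Lemma 4.3.2.** Let the coordinates of $U\in\mathbb R^m$ be polynomials in $\omega$ of degree at most $\nu$, with coefficients not depending on $\xi$. Suppose that $|U_i|\le m^a$ for an integer $a$. For all $m\ge m_0(K,r,\nu,a)$, there is a nonrandom orthogonal projection $P$ of rank at most $C\sqrt m$ such that
$$
\big|(I-P)\,\mathbb E[U\mid\xi]\big|\le1\quad\text{on }\mathcal G .
$$

**Proof of Lemma 4.3.2.** After averaging over the fair signs, $U_i$ is a linear combination of products $\prod_{j\in S}Y_j$ with $|S|\le\nu$. The coefficients are Fourier coefficients on the cube, so their absolute values are at most $m^a$. Moreover,
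$$
\mathbb E\Big[\prod_{j\in S}Y_j\,\Big|\,\xi\Big]=\mathbb E_V\prod_{j\in S}\big(2\Phi(b_j+V_j)-1\big)
$$
has bounded derivatives in $\xi$ of each fixed order. The corresponding derivatives of $\mathbb E[U\mid\xi]$ therefore have norm at most $Cm^{a+\nu+1}$.

Cover the cube defining $\mathcal G$ by $O(\sqrt m)$ cubes of side $m^{-1/(4r)}$. On each, the Taylor polynomial of degree $4r(a+\nu+2)$ approximates $\mathbb E[U\mid\xi]$ within $C/m$. Let $P$ project onto the span of the vector coefficients of all these Taylor polynomials. $\square$

## 5. Approximation of the inverse Mills ratios

We can now prove the main approximation result.

**Lemma 5.1.** For every $\eta>0$, there are $\nu$ and $m_0$, depending only on $K$, $r$ and $\eta$, with the following property. If $m\ge m_0$, then on an extension of the probability space there are vectors $\psi^*$ and $g$ such that:

- $(Y,\psi^*)$ has the same distribution as $(Y,\psi)$;
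- each $g_i$ is a polynomial in $\omega$ of degree at most $\nu$, with nonrandom coefficients;
- $\langle g-\psi^*\rangle_4\le3\eta$.

**Proof of Lemma 5.1.** Write $\mathsf CU=U-\mathbb E[U\mid\xi]$. We use recursions of the form
$$
V_0=0,\qquad U_t=\Psi(\chi_t,\hat b+V_t),\qquad V_{t+1}=(I-h\Gamma^{-1})V_t+h\,\mathsf CU_t+W_t,\tag{4}
$$
with output $U_n$. We first make $U_n$ close to $\psi^*$. We then replace the functions $\chi_t$ by polynomials, and finally remove $\mathsf C$.

*Step 1: a bounded number of Langevin steps.* Let $B$ be an independent Brownian motion, and consider
$$
dV(u)=\big(-\Gamma^{-1}V(u)+\Psi(\lambda,b+V(u))\big)\,du+\sqrt2\,dB(u),\qquad V(0)=V .
$$
The drift is $2$-Lipschitz and is the gradient of the conditional log-density of $V$ given $(\xi,Y)$. Hence the process is conditionally stationary, and $(\xi,Y,V(u))$ has the distribution of $(\xi,Y,V)$. In particular, $\mathsf CV(u)=V(u)$.

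Take a large $M$, and let $\chi$ be the convolution of $\min(\lambda,M)$ with the Fejér kernel of bandwidth $\tau\ge1$. Choose $\tau$ so that $|\chi-\min(\lambda,M)|\le M^{-2}$. Positivity of the kernel and Bernstein's inequality give
$$
0\le\chi\le M,\qquad -1\le\chi'\le0,\qquad |\chi^{(j)}|\le M\tau^j .\tag{5}
$$
Since $(\lambda-M)_+\le\lambda^3/M^2$, we also have
$$
\langle\Psi(\chi,b+V)-\psi\rangle_4\le CM^{-2}.\tag{6}
$$
In this step, $C$ does not depend on $M$.

Put $h=M^{-4}$ and $\chi_t=\chi$ for all $t$. Take $\hat b$ from Lemma 4.3.1 with accuracy $M^{-2}$.

Let each coordinate of each $W_t$ be a scaled sum of its own fair signs, with variance $2h$. The central limit theorem holds in the quadratic Wasserstein distance. With a bounded number of signs per coordinate, we can therefore couple the signs to $B$ so that
$$
\big\langle W_t-\sqrt2\,\big(B(th+h)-B(th)\big)\big\rangle_2\le h^{3/2}.
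$$
The signs remain independent of $(\xi,V,Z)$. The coordinates of $W_t$ and the norm $\|DW_t\|$ are bounded.

Consider the map $H(v)=(I-h\Gamma^{-1})v+h\Psi(\chi,\hat b+v)$. Its Jacobian is symmetric, with eigenvalues between $1-2h\ge0$ and $1-h/(2K^2)$. The drift of the diffusion is bounded in $\langle\cdot\rangle_2$, so its increments over times up to $h$ are $O(\sqrt h)$ in this norm. Together with (6), this gives
$$
V(th+h)=H(V(th))+W_t+R_t,\qquad \langle R_t\rangle_2\le ChM^{-2}.
$$
Apply $\mathsf C$ to this identity and subtract $V_{t+1}=\mathsf CH(V_t)+W_t$. Since $\mathsf C$ is an orthogonal projection, the errors $e_t=\langle V_t-V(th)\rangle_2$ satisfy
$$
e_{t+1}\le\Big(1-\frac h{2K^2}\Big)e_t+ChM^{-2},\qquad e_0\le C .
$$
Thus $e_n\le CM^{-2}$ for some $n$ depending only on $K$ and $M$.

Put $\psi^*=\Psi(\lambda,b+V(nh))$. The vectors $U_n$ and $\Psi(\chi,b+V(nh))$ differ by $O(M^{-2})$ in $\langle\cdot\rangle_2$, and their coordinates are at most $M$ in absolute value. They therefore differ by $O(M^{-1/2})$ in $\langle\cdot\rangle_4$. By (6), we can fix $M$ so that
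$$
\langle U_n-\psi^*\rangle_4\le\eta .
$$

*Step 2: replacement by polynomials.* We use the following continuity estimate. If $\chi_t$ is a fixed polynomial and the coordinates of $x$ and $x'$ have bounded moments, then Hölder's inequality and interpolation between $L^2$ and $L^8$ give
$$
\langle\Psi(\chi_t,x)-\Psi(\chi_t,x')\rangle_2\le C\langle x-x'\rangle_4\le C'\langle x-x'\rangle_2^{1/3}.\tag{7}
$$

We replace $\chi_n,\chi_{n-1},\dots,\chi_0$ in this order, and argue conditionally on $\xi$. At stage $t$, the functions $\chi_{t+1},\dots,\chi_n$ are already fixed polynomials, while $\chi_0,\dots,\chi_{t-1}$ still equal $\chi$.

By (5) and repeated use of Lemma 4.1.2, $\|DV_t\|$ is bounded. Since $V_t$ is centered, Lemma 4.1.1 gives $\|V_{t,i}\|_q\le C\sqrt q$. Consequently, all exponential moments of $|\hat b_i+V_{t,i}|$ are bounded.

Let $\chi^{[N]}$ be the Taylor polynomial of $\chi$ of degree $N$ at zero, and let $\chi^{[\infty]}=\chi$. By (5),
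$$
|(\chi^{[N]})^{(j)}(x)|\le M\tau^je^{\tau|x|},\qquad |\chi^{[N]}(x)-\chi(x)|\le M2^{-N}e^{2\tau|x|}.\tag{8}
$$
Run (4) with $\chi_t=\chi^{[N]}$. By the first bound in (8), Lemma 4.1.2 and Lemma 4.2.1(a), the stacked vector
$$
(Y,\hat b,W_0,\dots,W_{n-1},V_t,U_t)
$$
is regular, **with constants independent of $N\le\infty$**.

Each later $V_j$ is a centered affine function of the preceding vectors, with a matrix of bounded norm. Each later $U_j$ is a fixed coordinatewise polynomial in them. By Lemma 4.2.1(b) and (c), we can append these vectors one at a time and preserve regularity. Their moments are thus bounded independently of $N$.

By the second bound in (8), replacing $\chi$ with $\chi^{[N]}$ changes $U_t$ by $O(2^{-N})$ in $\langle\cdot\rangle_2$. The linear steps of (4) are Lipschitz in this norm, and the later polynomial steps satisfy (7). Hence the change in $U_n$ tends to zero in $\langle\cdot\rangle_2$, and by interpolation in $\langle\cdot\rangle_4$. The convergence is uniform in $m$, the model and $\xi$. Fix $N$ so that this change is at most $\eta/(n+1)$.

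After all the replacements, every $\chi_t$ is a fixed polynomial and $\langle U_n-\psi^*\rangle_4\le2\eta$.

*Step 3: removal of the unobservable centering.* With these polynomials, define
$$
V_0'=0,\qquad U_t'=\Psi(\chi_t,\hat b+V_t'),\qquad V_{t+1}'=(I-h\Gamma^{-1})V_t'+h(I-P_t)U_t'+W_t,
$$
where $P_t$ is the projection supplied by Lemma 4.3.2 for $U_t'$. The lemma applies at each step. Indeed, by induction all coordinates are polynomials in $\omega$ of bounded degree, have nonrandom coefficients, and are bounded by a fixed power of $m$.

Condition on a value of $\xi$ for which $\mathcal G$ holds. Then $|\mathbb E[V_t'\mid\xi]|\le t$. By Lemma 4.2.1, the vector obtained by stacking $Y$, $\hat b$ and all $W_t$, $V_t'$, $U_t'$ is regular. In particular, $\|\operatorname{Cov}(U_t'\mid\xi)\|$ is bounded, so
$$
\mathbb E\big[|P_t\mathsf CU_t'|^2\mid\xi\big]\le C\operatorname{rank}P_t\le C'\sqrt m .
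$$
It follows that
$$
(I-P_t)U_t'-\mathsf CU_t'=(I-P_t)\,\mathbb E[U_t'\mid\xi]-P_t\mathsf CU_t'
$$
is $O(m^{-1/4})$ in the conditional norm $\langle\cdot\rangle_2$.

The primed vectors therefore satisfy (4) up to errors that tend to zero. Both recursions have bounded moments and a fixed number of steps. By (7) and interpolation, the conditional norm $\langle U_n'-U_n\rangle_4$ tends to zero as $m\to\infty$, uniformly in the model and on $\mathcal G$.

Outside $\mathcal G$, both outputs are bounded by a fixed power of $m$, so this event also makes a vanishing contribution. Take $g=U_n'$ and $m_0$ large enough. $\square$

## 6. Efficiency analysis

### 6.1. Loss of information

The approximation controls the trace of the lost information.

**Lemma 6.1.1.** For every $\delta>0$, there is $k=k(K,r,\delta)\ge2$ such that $\operatorname{tr}(\mathcal I-\mathcal I_k)\le\delta p$ under Assumption 2.1.1.

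**Proof of Lemma 6.1.1.** We have $\operatorname{tr}(\mathcal I-\mathcal I_k)=\mathbb E|s-\Pi_ks|^2$. The projection acts separately at each $z$, so we fix $z$.

Apply Lemma 5.1 with $\eta\le1$, and take $k=\max(2,2\nu,m_0)$. If $m<m_0$, there is no loss. Otherwise, $\mathbb E[g_i\mid Y]$ and $\mathbb E[g_ig_j\mid Y]$ have degree at most $k$, because the fair signs are independent of $Y$.

Put $\epsilon_i=\|g_i-\psi_i^*\|_4$. Then
$$
\|g_ig_j-\psi_i^*\psi_j^*\|_2\le C(\epsilon_i+\epsilon_j)+\epsilon_i\epsilon_j .
$$
The score for $\beta_i$ is $z$ times the score for $\mu_i$. Lemma 3.1, Jensen's inequality and part 3 of Assumption 2.1.1 now give
$$
\mathbb E\big[|s-\Pi_ks|^2\mid z\big]\le C\,\frac pm\sum_i(\epsilon_i^2+\epsilon_i^4)\le C'p\,\eta^2 .
$$
The constant $C'$ depends only on $K$. Choose $\eta$ with $C'\eta^2\le\delta$. $\square$

### 6.2. Bivariate probabilities

To turn this into a relative bound, we need a lower bound on the information.

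**Lemma 6.2.1.** Under Assumption 2.1.1, $\mathcal I_2$ is nonsingular and $\operatorname{tr}\mathcal I_2^{-1}\le C(K)\,p$. If $r=0$, then $\|\mathcal I_2^{-1}\|\le C(K)$.

**Proof of Lemma 6.2.1.** Put $\tilde Y_i=Y_i-\mathbb E[Y_i\mid z]$. Let $f_{ij}$ be the conditional density of $(X_i,X_j)$ at the origin, and let
$$
a_{ij}=\mathbb E[\tilde Y_j\mid X_i=0,z]=2\Phi\Bigg(\frac{\mu_j-\Sigma_{ij}\mu_i}{\sqrt{1-\Sigma_{ij}^2}}\Bigg)-2\Phi(\mu_j).
$$
The means are bounded and $|\Sigma_{ij}|\le1-1/K$. Hence $\phi(\mu_i)$ and $f_{ij}$ are bounded away from zero, and $|a_{ij}|\le C|\Sigma_{ij}|$.

Define $\zeta\in\mathcal V_2^p$ by
$$
\zeta_i=(\mathbb E zz^T)^{-1}\frac{z\,\tilde Y_i}{2\phi(\mu_i)},\qquad
\zeta_{ij}=\frac{\tilde Y_i\tilde Y_j-\mathbb E[\tilde Y_i\tilde Y_j\mid z]-a_{ij}\tilde Y_i-a_{ji}\tilde Y_j}{4f_{ij}} .
$$
Hold these functions fixed and differentiate their conditional expectations. The derivative of $\mathbb E\tilde Y_i$ in $\mu_i$ is $2\phi(\mu_i)$. The derivatives of $\mathbb E\tilde Y_i\tilde Y_j$ in $\mu_i$ and $\Sigma_{ij}$ are $2\phi(\mu_i)a_{ij}$ and $4f_{ij}$. Thus $\mathbb E\zeta s^T=I$, and (1) gives $\mathcal I_2^{-1}\preceq\mathbb E\zeta\zeta^T$. The coordinates of $\zeta$ are bounded, which proves the first claim.

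If $r=0$, then $L=0$, and $\tilde Y$ is regular given $z$ by Lemma 4.2.1(a). Write $u^T\zeta=f(\tilde Y)$, where $f$ is quadratic. We have $\mathbb Ef=0$ and $|\nabla^2f|\le C|u|$. Since $\tilde Y$ is centered,
$$
|\mathbb E\,\partial_if|\le C|u_i|+C\sum_{j:\{i,j\}\in\mathcal E}|u_{ij}|\,|\Sigma_{ij}| .
$$
The bound $\sum_j\Sigma_{ij}^2\le K^2$ and the Cauchy–Schwarz inequality give $|\mathbb E\nabla f|\le C|u|$. By (2), $\mathbb E(u^T\zeta)^2\le C|u|^2$. $\square$

### 6.3. Uniform efficiency

**Proof of Theorem 2.3.1.** Take $k$ from Lemma 6.1.1, with $\delta$ to be chosen below. Let $\gamma_1,\dots,\gamma_p$ be the singular values of $(\mathcal I-\mathcal I_k)^{1/2}\mathcal I_k^{-1/2}$. The eigenvalues of $\mathcal I_k^{-1}$ relative to $\mathcal I^{-1}$ are $1+\gamma_a^2$. By the matrix Cauchy–Schwarz inequality and Lemma 6.2.1,
$$
\sum_a\gamma_a\le\sqrt{\operatorname{tr}(\mathcal I-\mathcal I_k)\,\operatorname{tr}\mathcal I_k^{-1}}\le p\sqrt{C\delta}.
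$$
Since $\ln(1+x^2)\le x$ for $x\ge0$,
$$
\frac1p\ln\frac{\det\mathcal I}{\det\mathcal I_k}\le\sqrt{C\delta}.
$$
Also, at most $p\sqrt{C\delta/\varepsilon}$ of the numbers $\gamma_a^2$ exceed $\varepsilon$. For small $\delta$, these bounds prove (a) and (b).

If $r=0$, Lemma 6.2.1 gives
$$
\operatorname{tr}(\mathcal I_k^{-1}-\mathcal I^{-1})\le\|\mathcal I_2^{-1}\|^2\operatorname{tr}(\mathcal I-\mathcal I_k)\le C\delta p .
$$
By Lemma 3.1, the diagonal of $\mathcal I$ is bounded, so $(\mathcal I^{-1})_{aa}\ge1/\mathcal I_{aa}\ge c(K)$. For small $\delta$, this proves the first claim of (c). The second follows from Markov's inequality, since the diagonal of $\mathcal I_k^{-1}-\mathcal I^{-1}$ is nonnegative. $\square$

### 6.4. An exceptional direction

**Proof of Theorem 2.3.2.** Write $X_i=\mu_i+(\xi+Z_i)/\sqrt2$, with independent standard normal variables. Given $\xi$, the outcomes are independent. The probability of a positive outcome is $\Phi(\xi)$ in the first group and $\Phi(\xi+\Delta)$ in the second. By the definition of $\Pi_k$,
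$$
u^T\mathcal I_ku=\sup_g\frac{(\partial_\Delta\mathbb Eg)^2}{\operatorname{Var}g},\tag{9}
$$
where $g$ ranges over nonconstant elements of $\mathcal V_k$ and is held fixed in the differentiation. The same formula with unrestricted $g$ gives $u^T\mathcal Iu$.

*Upper bound.* For $g\in\mathcal V_k$, we have $\mathbb E[g\mid\xi]=Q\big(\Phi(\xi),\Phi(\xi+\Delta)\big)$, where $Q$ has degree at most $k$ and does not depend on $\Delta$. As $x\to-\infty$,
$$
\ln\big(\Phi(x)^i\,\Phi(x+\Delta)^j\big)=-\frac{(i+j)x^2}2-j\Delta x+O(\ln|x|).
$$
Since $\Delta\ne0$, different pairs $(i,j)$ have different rates of decay. These functions are therefore linearly independent.

Thus $\operatorname{Var}Q(\Phi(\xi),\Phi(\xi+\Delta))$ is a positive definite form on the polynomials $Q$ of degree at most $k$, modulo constants. This space is finite-dimensional and does not depend on $m$. The derivative $\partial_\Delta\mathbb Eg$ is a fixed linear functional on it. Hence
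$$
(\partial_\Delta\mathbb Eg)^2\le C(k,\Delta)\operatorname{Var}\mathbb E[g\mid\xi]\le C(k,\Delta)\operatorname{Var}g .
$$

*Lower bound.* Let $A_1$ and $A_2$ be the fractions of positive outcomes in the two groups. At the true value of $\Delta$, put $H(x)=\Phi(\Phi^{-1}(x)+\Delta)$. Let $g=A_2-H(A_1)$ if $A_1\in[1/4,3/4]$, and let $g=0$ otherwise.

For $x\in[1/4,3/4]$ and $x'\in(0,1)$, we have $|H(x)-H(x')|\le C(\Delta)|x-x'|$. The conditional means of $A_1$ and $A_2$ are $\Phi(\xi)$ and $H(\Phi(\xi))$, and their conditional variances are $O(1/m)$. Thus $\mathbb Eg^2\le C(\Delta)/m$. On the other hand,
$$
\partial_\Delta\mathbb Eg=\mathbb E\big[\mathbb I(1/4\le A_1\le3/4)\,\phi(\xi+\Delta)\big].
$$
This quantity is positive for every even $m\ge4$ and has a positive limit. Substituting $g$ in the unrestricted version of (9) completes the proof. $\square$

## 7. Conclusion

Under Assumption 2.1.1, any D-efficiency below one can be reached with normal probabilities whose dimension does not grow with the number of equations. When the whole spectrum is bounded, the same is true of the total asymptotic variance and of the variances of almost all individual parameters. With a pervasive factor, a particular parameter can still lose almost all of its information at every fixed order.

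We have not settled two questions. The first is the smallest sufficient order, since the successive polynomial replacements produce a value far too large for computation. The second is whether a bounded order gives efficiency close to one in every direction when $r=0$.
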